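\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\def\ex{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\var{\mathrm{Var}}
\def\real{\mathbb{R}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\sN{\mathsf{N}}
\def\YY{\mathbf{Y}}
\def\TT{\mathbf{T}}
\def\WW{\mathbf{W}}
\def\UU{\mathbf{U}}
\def\bb{\mathbf{b}}
\def\ttheta{{\boldsymbol{\theta}}}
\def\nnu{{\boldsymbol{\nu}}}
\def\pphi{{\boldsymbol{\varphi}}}
\def\DDelta{\mathbf{\Delta}}
\def\OOmega{\mathbf{\Omega}}
\def\dto{\stackrel{d}{\to}}
\def\pto{\stackrel{p}{\to}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Two-Stage Estimation With Unidentified Nuisance Parameters: A Necessary and Sufficient Condition for Regular Root-$N$ Inference}
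\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu et al.\ (2026) proved that a biased two-stage estimator, such as factor score regression, can be corrected so that it has a $\sqrt n$ normal limit. Their theorem requires a $\sqrt n$-consistent estimator of every nuisance parameter and an invertible Jacobian. We remove both requirements. We first extend their theorem for a given initial estimator. We then construct a two-stage estimator that learns its own scoring rule. Without any smoothness assumption, it is conditionally asymptotically normal wherever some estimator has root-$n$ error and polynomially smaller bias, and its variance is no larger. Our main result concerns analytic models, including the three latent variable models of Liu et al. In these models, the same estimator is regular, asymptotically normal, and of smallest variance at every parameter value at which any regular estimator exists. Nuisance parameters may be unidentified, and the Fisher information may change rank in any way. An accompanying confidence interval has finite-sample coverage on the whole parameter space and reduces asymptotically to the efficient Wald interval wherever regular estimation is possible.

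\medskip\noindent\emph{Keywords:} latent variable models, factor score regression, indirect inference, identification, singular models, regular estimation
\end{abstract}

\section{Introduction}

Psychological theories are largely statements about how constructs relate to one another, and latent variable (LV) regression models express these statements through a few structural coefficients. To estimate these \emph{focal} parameters from manifest variables (MVs), one must carry a much longer list of \emph{nuisance} parameters: loadings, unique variances, thresholds, and the parameters of the LV distribution. Factor score regression (FSR) handles the two lists in turn. It is convenient, but error in the scores makes it inconsistent.

Liu et al.\ (2026) gave a general remedy. They fix the nuisance parameters at first-stage estimates and find the focal values under which the expected FSR estimate equals the observed one. Their Proposition 1 shows that the solution is $\sqrt n$-consistent and asymptotically normal, provided that the estimators of both stages are jointly so and that the expectation has an invertible Jacobian.

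These conditions fail in ordinary LV models. A normal one-factor model with only two nonzero loadings is not identified. If a normal mixture is used to guard against nonnormal LVs, its weights are not identified when the LVs are in fact normal. The structural coefficients may remain well determined in both cases, but the first stage has no consistent estimate to pass on. One-stage maximum likelihood (ML) is not a general remedy either, because its limiting distribution near such points can depend on quantities that cannot be estimated.

We therefore ask exactly when the usual normal-theory inference on a focal parameter is possible, and whether one procedure can deliver it in all such cases. Proposition \ref{prop:given} extends the theorem of Liu et al.\ to initial estimators that neither identify the nuisance parameters nor have an invertible Jacobian. Proposition \ref{prop:general} dispenses with the initial estimator and with smoothness. Proposition \ref{prop:main}, our main result, answers the question for analytic models: a single estimator is regular, normal, and efficient wherever any estimator is regular. It needs no information on where the singular points are or what form they take.

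The next section sets out the framework, reviews earlier work, and proves the three propositions. We then describe the computation and work through examples with continuous and dichotomous MVs. The final section discusses implications and limitations.

\section{Statistical Framework of Bias Correction}

\subsection{Focal Parameters in Possibly Unidentified Models}

Let $\YY_1,\dots,\YY_n\in\real^p$ be independent and identically distributed with density $p_\ttheta$, $\ttheta\in\cQ$, relative to a $\sigma$-finite measure $\mu$. We treat one real focal parameter $\varphi(\ttheta)$ at a time; see Remark \ref{rmk:vector} for vectors. An asterisk marks quantities evaluated at the true value $\ttheta^*$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$ or of a Euclidean space, and set
\[
\xi_\ttheta=\sqrt{p_\ttheta},\qquad H(\ttheta,\ttheta')=\|\xi_\ttheta-\xi_{\ttheta'}\|,\qquad d_\ttheta=\xi_\ttheta-\xi_*,\qquad H_\ttheta=\|d_\ttheta\|.
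\]
We use three elementary properties of the Hellinger distance $H$. First, the total variation distance between samples of size $n$ is at most $\sqrt nH(\ttheta,\ttheta')$. Second, if $|s|\le L$, then both the mean and the standard deviation of $s(\YY_1)$ change by at most $2LH(\ttheta,\ttheta')$ between $\ttheta$ and $\ttheta'$; note that the standard deviation equals $\min_{|c|\le L}\|(s-c)\xi_\ttheta\|$. Third,
\begin{equation}
\ex_\ttheta s-\ex_*s=2\langle s\xi_*,d_\ttheta\rangle+\int s\,d_\ttheta^2\,d\mu.
\label{eq:identity}
\end{equation}

A sequence $\ttheta_n\in\cQ$ is \emph{local} if $H_{\ttheta_n}=O(n^{-1/2})$. Such a sequence need not converge to $\ttheta^*$. An estimator $\check\varphi_n$ is \emph{regular} at $\ttheta^*$ if $\sqrt n[\check\varphi_n-\varphi(\ttheta_n)]$ has the same limiting distribution under every local sequence. This is the usual definition at an identified point with nonsingular information. Some requirement of this kind is needed, because an estimator tailored to a single $\ttheta^*$ can have any limit there.

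We call $\varphi$ \emph{differentiable} at $\ttheta^*$, with \emph{influence function} $\psi$, if $\ex_*\psi=0$, $\ex_*\psi^2<\infty$, and
\begin{equation}
\varphi(\ttheta)-\varphi^*=2\langle\psi\xi_*,d_\ttheta\rangle+o(H_\ttheta).
\label{eq:diff}
\end{equation}
Here and below, $o(H_\ttheta)$ means that for each $\epsilon>0$ the remainder is at most $\epsilon H_\ttheta$ in absolute value for all $\ttheta\in\cQ$ with sufficiently small $H_\ttheta$, including $H_\ttheta=0$. Normal distributions may have variance zero.

\subsection{Existing Results on Bias Correction and Identification Failure}

The correction of Liu et al.\ (2026) is a form of indirect inference (Gourieroux et al., 1993; Zhang et al., 2022). A revision of their paper makes this connection and adds conditions for global uniqueness, while keeping the $\sqrt n$-consistent first stage and the nonsingular Jacobian. Simulation-based estimators can also attain the Cram\'er--Rao bound (Jiang et al., 2026; Kaji et al., 2023; Nickl \& P\"otscher, 2010). Those results concern identified models with nonsingular information.

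A second line of work allows rank deficiency. Shapiro (1986) treats redundant parameters when the Jacobian has locally constant rank. Dovonon and Hall (2018) obtain nonnormal limits for indirect inference under second-order identification. Andrews and Cheng (2014), Han and McCloskey (2019), and, for factor models, Cox (2017) give robust inference when the form of the identification failure is known. Watanabe (2009) and Ekvall et al.\ (2026) describe likelihood ratios at singular points.

A third line relates regularity to differentiability. Necessity was established by van der Vaart (1991) and, through characteristic functions, by Hirano and Porter (2012); we adapt their arguments. In the other direction, Klaassen (1987) reduces the construction of an estimator to consistent, nearly unbiased estimation of its influence function. This is the difficult step in a singular model. The influence function can jump, or cease to exist, arbitrarily near the true distribution, so plug-in estimation is not reliable.

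Our scoring rule instead solves a relaxed, localized version of Barankin's (1949) problem of locally best unbiased estimation. The trade-off between variance and worst-case bias comes from minimax linear estimation (Donoho \& Liu, 1991). Its closest uses are those of Hirshberg and Wager (2021), for functionals of a regression function, and Bennett et al.\ (2022), for functionals of weakly identified solutions to linear conditional moment restrictions. To our knowledge, no earlier estimator has been shown to be regular and efficient wherever regular estimation is possible in a general nonlinear singular model.

\subsection{Correcting a Given Initial Estimator}

A two-parameter example conveys the idea. Suppose that a statistic $\TT_n$ is normal with mean $(\varphi,\nu\varphi)^\top$ and covariance $\mathbf I/n$, where $|\varphi|\le1$ and $0\le\nu\le1$. One may think of the covariances between a predictor and two indicators with loadings $1$ and $\nu$. The possible means form a double wedge, and $\nu$ is unidentified at its vertex $\varphi=0$.

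ML projects $\TT_n$ onto the wedge. Take $\varphi=t/\sqrt n$ with $t$ large, and let $Z_1,Z_2$ be independent standard normal variables. The scaled ML error is close to $Z_1$ if $\nu=1/2$, and close to $Z_1+\max(Z_2-Z_1,0)/2$ if $\nu=1$. Thus ML is not regular at the vertex. However, $\varphi$ is a linear function of the mean. Applying this function to the projection residual and adding the result to the ML estimate restores the error $Z_1$.

In general, the linear function must be learned. Let $\TT_n\in\real^k$ be any initial statistic, with limit $\bb(\ttheta)$. Let $\cQ\subset\real^q$ be compact, let $\bb$ and $\varphi$ be continuous, and let $\hat\ttheta$ be a measurable minimizer of $\|\TT_n-\bb(\ttheta)\|$. Take positive definite matrices $\hat\WW$ and $\WW$ with $\hat\WW\pto\WW$. Let the row vector $\hat\DDelta$ minimize
\begin{equation}
\DDelta\hat\WW\DDelta^\top+n^{1/4}\log n\sup_{\|\bb(\ttheta)-\bb(\hat\ttheta)\|\le n^{-1/4}}\big|\varphi(\ttheta)-\varphi(\hat\ttheta)-\DDelta[\bb(\ttheta)-\bb(\hat\ttheta)]\big|,
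\label{eq:slope}
\end{equation}
and define $\hat\varphi_{\TT}=\varphi(\hat\ttheta)+\hat\DDelta[\TT_n-\bb(\hat\ttheta)]$.

We need two facts about subanalytic sets (Bierstone \& Milman, 1988; van den Dries \& Miller, 1996). This class contains the sets described locally by finitely many analytic equations and inequalities. In particular it contains the semialgebraic sets, which are described by polynomials. It is stable under closure, and distance functions to its members have subanalytic graphs. \emph{Curve selection} states that every point in the closure of a subanalytic set is the limit of a continuous curve within the set. The \emph{\L ojasiewicz inequality} concerns continuous functions $f_1,f_2$ with subanalytic graphs on a compact set: if $f_1$ vanishes wherever $f_2$ does, then $|f_1|\le C|f_2|^\delta$ for some $C,\delta>0$.

\begin{prop}\label{prop:given}
Suppose that $\sqrt n(\TT_n-\bb^*)\dto\sN(\mathbf 0,\OOmega)$ under $\ttheta^*$, and that some $\DDelta$ satisfies
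\begin{equation}
\varphi(\ttheta)-\varphi^*=\DDelta[\bb(\ttheta)-\bb^*]+o(\|\bb(\ttheta)-\bb^*\|).
\label{eq:bdiff}
\end{equation}
Let $\DDelta^*$ minimize $\DDelta\WW\DDelta^\top$ among such vectors. Assume either that (a) $\bb^*$ is an interior point of $\bb(\cQ)$, or that (b) $\cQ$ is semialgebraic and $\bb,\varphi$ are analytic near $\cQ$. Then
\[
\sqrt n(\hat\varphi_\TT-\varphi^*)=\sqrt n\,\DDelta^*(\TT_n-\bb^*)+o_p(1)\dto\sN(0,\DDelta^*\OOmega\DDelta^{*\top}).
\]
\end{prop}

\begin{proof}
Because $\|\bb(\hat\ttheta)-\bb^*\|\le2\|\TT_n-\bb^*\|=O_p(n^{-1/2})$, Equation \ref{eq:bdiff} gives
\[
\hat\varphi_\TT-\varphi^*=\DDelta^*(\TT_n-\bb^*)+(\hat\DDelta-\DDelta^*)[\TT_n-\bb(\hat\ttheta)]+o_p(n^{-1/2}).
\]
In case (a), $\TT_n=\bb(\hat\ttheta)$ with probability tending to one. In case (b), it suffices to show that $\hat\DDelta\pto\DDelta^*$.

Divide the remainder in Equation \ref{eq:bdiff} by $\|\bb(\ttheta)-\bb^*\|$, reading $0/0$ as $0$. The quotient is continuous and subanalytic, so the \L ojasiewicz inequality bounds the remainder by $C\|\bb(\ttheta)-\bb^*\|^{1+\delta}$. Hence the criterion in Equation \ref{eq:slope} equals $\DDelta^*\WW\DDelta^{*\top}+o_p(1)$ at $\DDelta^*$. It follows that $\hat\DDelta\WW\hat\DDelta^\top\le\DDelta^*\WW\DDelta^{*\top}+o_p(1)$, and that the supremum is $o_p(n^{-1/4})$ at both $\hat\DDelta$ and $\DDelta^*$.

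Let $v$ be a limit of $[\bb(\ttheta)-\bb^*]/\|\bb(\ttheta)-\bb^*\|$ as $\bb(\ttheta)\to\bb^*$. Apply curve selection to $\{(\ttheta,v',t):\ttheta\in\cQ,\ \bb(\ttheta)-\bb^*=tv',\ \|v'\|=1,\ t>0\}$. This gives $\ttheta_n$ with $\bb(\ttheta_n)-\bb^*=n^{-1/4}[v/2+o(1)]$. Evaluating both suprema at $\ttheta_n$ yields $(\hat\DDelta-\DDelta^*)v\pto0$. By compactness of the unit sphere, the solutions of Equation \ref{eq:bdiff} are exactly the vectors that agree with $\DDelta^*$ on the span of these $v$. The quadratic form has the unique minimizer $\DDelta^*$ on this affine set, so $\hat\DDelta\pto\DDelta^*$.
\end{proof}

\begin{rem}
Proposition 1 of Liu et al.\ (2026, first version) is a special case. Write $\ttheta=(\nnu,\pphi)$, let $\TT_n$ stack their two estimators, and let $\bb(\ttheta)=(\nnu,\mathbf h(\pphi;\nnu))$, where $\mathbf h$ is their expectation function. Take $\cQ$ to be a compact neighborhood of $\ttheta^*$ on which their inverse is defined. The Inverse Function Theorem gives (a) and Equation \ref{eq:bdiff}, with $\DDelta$ a row of $[-(\nabla_\pphi\mathbf h)^{-1}\nabla_\nnu\mathbf h:(\nabla_\pphi\mathbf h)^{-1}]$. The two estimators then coincide with probability tending to one. Case (b) needs no nuisance estimator, rank condition, or interior point.
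\end{rem}

\subsection{A General Strategy Based on Learned Scores}

A given statistic may discard information about $\varphi$. We therefore let the first stage return a \emph{set} of plausible parameter values, and let the second stage average a score that is nearly unbiased throughout that set. Only the size of the model is restricted.

\begin{assum}\label{as:size}
There are finite sets $\cQ_n\subset\cQ$ with $\log|\cQ_n|\le n^{o(1)}$ such that each $\ttheta\in\cQ$ has a representative $\ttheta'\in\cQ_n$ with $H(\ttheta,\ttheta')+|\varphi(\ttheta)-\varphi(\ttheta')|\le n^{-2}$.
\end{assum}

This holds if $\cQ\subset\real^q$ is bounded and $\xi_\ttheta$ and $\varphi$ are H\"older continuous in $\ttheta$. It also holds for every model with finitely many response patterns and bounded $\varphi$, even if the LV distribution is left unspecified. For $n\ge4$, set
\begin{equation}
m=\lceil n/\log n\rceil,\qquad \rho_n^2=\frac{2\log(2n|\cQ_n|)}{m},\qquad L_n=\frac1{\rho_n\log n}.
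\label{eq:tuning}
\end{equation}
Then $\rho_n=n^{-1/2+o(1)}$ and $\sqrt n\rho_n\to\infty$.

In the first stage, let $\tilde\ttheta$ maximize the likelihood of $\YY_{1:m}=(\YY_1,\dots,\YY_m)$ over $\cQ_n$, and put $\cS=\{\ttheta\in\cQ_n:H(\ttheta,\tilde\ttheta)\le3\rho_n\}$. In the second stage, choose a score $\hat s$ that minimizes
\begin{equation}
J(s)=\var_{\tilde\ttheta}\,s+n\log n\,\max_{\ttheta\in\cS}\,[\ex_\ttheta s-\varphi(\ttheta)]^2
\label{eq:J}
\end{equation}
to within $1/n$ over measurable functions with $|s|\le L_n$. Fixing one choice for each of the finitely many values of $\tilde\ttheta$ ensures measurability. Define
\begin{equation}
\hat\varphi=\frac1{n-m}\sum_{i=m+1}^n\hat s(\YY_i),\qquad \hat\sigma^2=\var_{\tilde\ttheta}\,\hat s.
\label{eq:est}
\end{equation}
For interval estimation, fix $\alpha\in(0,1)$. Holding $\hat s$ fixed, let $\hat c$ be the maximum over $\ttheta\in\cS$ of the $(1-\alpha+1/n)$-quantile of $|\hat\varphi-\varphi(\ttheta)|$ under $\ttheta$. Maximizing over a confidence set is the device of Berger and Boos (1994). Let $z$ be the $(1-\alpha/2)$-quantile of $\sN(0,1)$.

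\begin{prop}\label{prop:general}
Let Assumption \ref{as:size} hold, and let $\ttheta^*\in\cQ$ be arbitrary.

(a) For $n>\max(3,1/\alpha)$, the interval $\hat\varphi\pm(\hat c+n^{-2})$ covers $\varphi^*$ with probability at least $1-\alpha$.

(b) Suppose that some estimator $\check\varphi_n$, possibly tailored to $\ttheta^*$, satisfies
\begin{equation}
\ex_\ttheta\check\varphi_n-\varphi(\ttheta)=O(n^{-1/2-\epsilon}),\qquad \ex_\ttheta\big|\sqrt n[\check\varphi_n-\varphi(\ttheta)]\big|^{2+\epsilon}=O(1)
\label{eq:comp}
\end{equation}
for some $\epsilon>0$, uniformly over $H_\ttheta\le n^{-1/2}$. Let $V=\limsup_n n\var_*\check\varphi_n$. Then, under every local sequence $\ttheta_n$, we have $\hat\sigma^2\le V+o_p(1)$, $\sqrt n\hat c=z\hat\sigma+o_p(1)$, and
\begin{equation}
\ex_{\ttheta_n}\big[e^{\mathrm i\omega\sqrt n[\hat\varphi-\varphi(\ttheta_n)]}\,\big|\,\YY_{1:m}\big]=e^{-\omega^2\hat\sigma^2/2}+o_p(1)\quad\text{for each }\omega\in\real.
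\label{eq:clt}
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: The first stage and coverage.} Let $\ttheta^\circ$ represent $\ttheta^*$ in $\cQ_n$, and let $A_n=\{H(\tilde\ttheta,\ttheta^\circ)\le\rho_n\}$. We use the standard testing bound (cf.\ Le Cam, 1973). Under $\ttheta^\circ$, Markov's inequality for the root likelihood ratio gives $\pr(\tilde\ttheta=\ttheta)\le[1-H(\ttheta,\ttheta^\circ)^2/2]^m$. Therefore
\[
\pr_{\ttheta^\circ}(A_n^c)\le|\cQ_n|e^{-m\rho_n^2/2}=1/(2n).
\]
On $A_n$ we have $\ttheta^\circ\in\cS$, so $\pr_{\ttheta^\circ}\{|\hat\varphi-\varphi(\ttheta^\circ)|>\hat c\}\le\alpha-1/(2n)$. Passing to $\ttheta^*$ changes probabilities by at most $n^{-3/2}\le1/(2n)$ and changes $\varphi$ by at most $n^{-2}$. This proves (a). Since $m/n\to0$, the total variation bound also gives $\pr_{\ttheta_n}(A_n)\to1$ for local sequences.

\emph{Step 2: From an estimator to a score.} We show that there are $\delta\in(0,1)$ and functions $s_\rho$ such that, as $\rho\downarrow0$,
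\begin{equation}
\sup|s_\rho|=O(\rho^{\delta-1}),\quad \sup_{H_\ttheta\le\rho}|\ex_\ttheta s_\rho-\varphi(\ttheta)|=O(\rho^{1+\delta}),\quad \limsup\var_*s_\rho\le V.
\label{eq:U}
\end{equation}
Put $l=\lfloor\rho^{-2/(1+\epsilon)}\rfloor$, $x=\sqrt l\rho\le1$, and $K=x^{-2/(2+\epsilon)}$. Then
\[
l^{-\epsilon}\asymp x^2,\qquad K^{-1-\epsilon}=Kx^2,\qquad Kx\asymp\rho^\delta,\quad\text{where }\delta=\frac{\epsilon^2}{(1+\epsilon)(2+\epsilon)}.
\]
All bounds in this step are uniform over $H_\ttheta\le\rho$. Let $\Xi_\ttheta=\xi_\ttheta^{\otimes l}$ and $c=1-H_\ttheta^2/2$, so that $\langle\Xi_\ttheta,\Xi_*\rangle=c^l\ge1/2$. Integrate $|\varphi(\ttheta)-\varphi^*|\le|\check\varphi_l-\varphi(\ttheta)|+|\check\varphi_l-\varphi^*|$ against $\Xi_\ttheta\Xi_*$. The Cauchy--Schwarz inequality gives $\sqrt l|\varphi(\ttheta)-\varphi^*|=O(1)$. Hence $\sqrt l(\check\varphi_l-\varphi^*)$ has bounded moments of order $2+\epsilon$. Let $Z$ be this variable clipped to $[-K,K]$. Then
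\begin{equation}
\ex_\ttheta Z=\sqrt l[\varphi(\ttheta)-\varphi^*]+O(Kx^2),\qquad\var_*Z\le l\var_*\check\varphi_l.
\label{eq:Z}
\end{equation}
Following H\'ajek (1968), set $f(y)=\sum_{i=1}^l[\ex_*(Z\mid\YY_i=y)-\ex_*Z]$. We have $\ex_*f=0$, $|f|\le2lK$, and $\var_*f\le l\sum_i\var_*\ex_*(Z\mid\YY_i)\le l\var_*Z$.

Write $\xi_\ttheta=c\xi_*+w$, where $w\perp\xi_*$ and $\|w\|^2=1-c^2\le\rho^2$, and expand $\Xi_\ttheta$ into orthogonal products. The terms with two or more factors $w$ have total squared norm equal to the probability that a binomial$(l,\|w\|^2)$ variable exceeds one. This probability is at most $x^4$. Moreover, $c^l$ and $c^{l-1}$ equal $1+O(x^2)$. Consequently,
\[
\Big\|\Xi_\ttheta-\Xi_*-\sum_{i=1}^lw_i\Big\|=O(x^2),\qquad\|\Xi_\ttheta-\Xi_*\|\le x,
\]
where $w_i$ has $w$ in position $i$ and $\xi_*$ elsewhere. Applying Equation \ref{eq:identity} first to $Z$ and then to $f$ gives
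\begin{align*}
\ex_\ttheta Z-\ex_*Z&=2\sum_i\langle Z\Xi_*,w_i\rangle+O(Kx^2)\\
&=2\langle f\xi_*,d_\ttheta\rangle+O(Kx^2)=\ex_\ttheta f+O(Kx^2).
\end{align*}
The middle equality uses $w\perp\xi_*$ and $\ex_*f=0$. Now take $s_\rho=\varphi^*+f/\sqrt l$. Its supremum norm is $O(Kx/\rho)$. By Equation \ref{eq:Z}, its bias is $O(\rho Kx)$ and its variance is at most $l\var_*\check\varphi_l$. This proves Equation \ref{eq:U}.

\emph{Step 3: Equation \ref{eq:U} implies the conclusions of (b).} Work on $A_n$; all bounds are uniform over first-stage outcomes in this event. Every member of $\cS$ has $H_\ttheta\le5\rho_n$. Over this ball, the standard deviation of a feasible score varies by $O(L_n\rho_n)=o(1)$. For large $n$, the score $s_{5\rho_n}$ is feasible, and
\[
J(\hat s)\le J(s_{5\rho_n})+1/n\le V+o(1)+O(n\rho_n^{2+2\delta}\log n)=V+o(1).
\]
Thus $\hat\sigma^2\le V+o(1)$, and the bias of $\hat s$ is $o(n^{-1/2})$ throughout $\cS$. Every $\ttheta$ with $H_\ttheta\le\rho_n$ has its representative in $\cS$, and passing to the representative changes the bias by at most $(2L_n+1)n^{-2}$. Hence
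\begin{equation}
\sup_{H_\ttheta\le\rho_n}|\ex_\ttheta\hat s-\varphi(\ttheta)|=o(n^{-1/2}),\qquad\sup_{H_\ttheta\le5\rho_n}|\var_\ttheta\hat s-\hat\sigma^2|=o(1).
\label{eq:key}
\end{equation}
Given $\YY_{1:m}$, the variable $\sqrt n(\hat\varphi-\ex_\ttheta\hat s)$ is a sum of independent centered terms of size $O(L_n/\sqrt n)=o(1)$, with total variance $\hat\sigma^2+o(1)$. Take any sequence of first-stage outcomes in $A_n$ and parameters with $H_\ttheta\le5\rho_n$. Along each subsequence on which $\hat\sigma$ converges, Lindeberg's theorem gives the corresponding normal limit. Equation \ref{eq:clt} follows. So does the convergence of the quantiles, uniformly over $\cS$.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

Proposition \ref{prop:general} leaves two gaps. It asks the competing estimator for a polynomial bias rate, and it does not show that $\hat\sigma$ converges. Both gaps close under the following assumption, which places no restriction on identification or on the rank of the information.

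\begin{assum}\label{as:an}
The set $\cQ\subset\real^q$ is compact and semialgebraic. On an open set containing $\cQ$, the densities are positive, the map $\ttheta\mapsto p_\ttheta^{1/4}$ is infinitely differentiable into $L^4(\mu)$, and the functions $\varphi(\ttheta)$ and $\ex_\ttheta\exp(\mathrm i\mathbf t^\top\YY_1)$, $\mathbf t\in\real^p$, are real analytic in $\ttheta$.
\end{assum}

Assumption \ref{as:an} implies Assumption \ref{as:size} with $|\cQ_n|=O(n^{2q})$. We verify it for the models of Liu et al.\ in the ``Examples'' section.

\begin{prop}\label{prop:main}
Under Assumption \ref{as:an}, the following statements are equivalent for each $\ttheta^*\in\cQ$:
\begin{enumerate}
\item[(i)] some estimator of $\varphi$ is regular at $\ttheta^*$;
\item[(ii)] $\varphi$ is differentiable at $\ttheta^*$;
\item[(iii)] the estimator $\hat\varphi$ of Equation \ref{eq:est} is regular at $\ttheta^*$, with a centered normal limit.
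\end{enumerate}
When they hold, there is an influence function $\psi^*$, with variance $\sigma^2$, such that under $\ttheta^*$
\begin{equation}
\sqrt n(\hat\varphi-\varphi^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi^*(\YY_i)+o_p(1),\qquad\hat\sigma\pto\sigma,\qquad\sqrt n\hat c\pto z\sigma.
\label{eq:main}
\end{equation}
The limiting distribution of every estimator that is regular at $\ttheta^*$ has variance at least $\sigma^2$.
\end{prop}

The proof rests on a description of the model near its true distribution. Call $(v,a)\in L^2(\mu)\times\real$ a \emph{tangent pair} if it is the limit of $(d_\ttheta,\varphi(\ttheta)-\varphi^*)/H_\ttheta$ along some sequence in $\cQ$ with $0<H_\ttheta\to0$.

\begin{lem}\label{lem:geo}
Under Assumption \ref{as:an}:
\begin{enumerate}
\item[(a)] $\|p_\ttheta^{1/4}-p_*^{1/4}\|_{L^4}\le CH_\ttheta$ on $\cQ$;
\item[(b)] the vectors $d_\ttheta/H_\ttheta$ with $H_\ttheta>0$ form a relatively compact subset of $L^2(\mu)$;
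\item[(c)] every tangent pair is the limit, as $t\downarrow0$, along points $\ttheta(t)\in\cQ$ that are defined for all small $t>0$ and satisfy $H_{\ttheta(t)}=t$;
\item[(d)] for every influence function, the remainder in Equation \ref{eq:diff} is $O(H_\ttheta^{1+\delta})$ for some $\delta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We adapt Watanabe's (2009) factorization of the log-likelihood ratio, using two published results. First, the ring of germs of real analytic functions on a closed cube is Noetherian (Frisch, 1967). Second, let $G\not\equiv0$ be analytic on a connected open set in $\real^q$. Any compact subset is covered by finitely many images $\pi([-1,1]^q)$, where $\pi$ maps a neighborhood of the cube analytically into the open set and $G\circ\pi$ is a monomial times a nowhere vanishing analytic function (Bierstone \& Milman, 1988, Theorem 4.4).

Cover $\cQ$ by the interiors of finitely many closed cubes on which Assumption \ref{as:an} applies, and fix one of them. Consider the real and imaginary parts $F(\ttheta)$ of $\ex_\ttheta e^{\mathrm i\mathbf t^\top\YY_1}-\ex_*e^{\mathrm i\mathbf t^\top\YY_1}$, for all $\mathbf t$. Finitely many of them, $F_1,\dots,F_r$, generate the same ideal as the whole family. Each $F$ therefore satisfies $|F|\le C_F\sqrt G$ on the cube, where $G=\sum_jF_j^2$. If $G\equiv0$, then $H_\ttheta=0$ on the cube and there is nothing to prove there. Otherwise, take the maps $\pi$ above. Since $G\ge0$, we have $G(\pi(u))=u^{2\kappa}G_0(u)$ for a multi-index $\kappa$ and a function $G_0>0$.

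Let $e(u)=p_{\pi(u)}^{1/4}-p_*^{1/4}$. Then $p_{\pi(u)}-p_*=e(u)M(u)$, where
\[
M(u)=\sum_{j=0}^3p_{\pi(u)}^{j/4}\,p_*^{(3-j)/4}
\]
is positive and is continuous in $u$ as an element of $L^{4/3}(\mu)$. We claim that $\partial_i^le(u)=0$ whenever $u_i=0$ and $l<\kappa_i$. Suppose not, and take the smallest offending $l$ at such a point $u$. Move the $i$th coordinate from $0$ to $t$. Every $F\circ\pi$ is then $O(|t|^{\kappa_i})$. Dividing by $t^l$ and letting $t\to0$ shows that the finite signed measure $\partial_i^le(u)M(u)\,d\mu$ has zero Fourier transform. Because $M(u)>0$, this forces $\partial_i^le(u)=0$, a contradiction.

Apply Taylor's formula with integral remainder one coordinate at a time. By continuity, each quotient inherits the vanishing derivatives in the other coordinates. We obtain $e(u)=u^\kappa B(u)$, with $B$ smooth into $L^4(\mu)$. Since $|F_j(\pi(u))|\le|u^\kappa|\,\|B(u)M(u)\|_{L^1}$, continuity gives $G_0\le r\|BM\|_{L^1}^2$ everywhere. Hence $B$ never vanishes, and
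\begin{equation}
d_{\pi(u)}=u^\kappa D(u),\qquad D(u)=B(u)\big(p_{\pi(u)}^{1/4}+p_*^{1/4}\big),
\label{eq:factor}
\end{equation}
where $D$ is smooth into $L^2(\mu)$ and never zero. Splitting into orthants and reflecting, we may take $u\in[0,1]^q$. Then $H_{\pi(u)}=u^\kappa\|D(u)\|\asymp u^\kappa$, and (a) and (b) follow by compactness.

For the remaining claims, consider in each chart the subanalytic set
\[
E=\{(u,y)\in[0,1]^q\times\real:\ \pi(u)\in\cQ,\ u^\kappa>0,\ yu^\kappa=\varphi(\pi(u))-\varphi^*\}.
\]
Passing to a subsequence in one chart shows that a tangent pair equals $(D(u),y)/\|D(u)\|$ at a point of $E_0=\overline E\cap\{u^\kappa=0\}$. Curve selection gives a curve in $E$ that tends to this point. Along it, $H_{\pi(u)}$ is positive and continuous and tends to zero, so it takes every small positive value. This proves (c).

If $\psi$ is an influence function, then $y$ is bounded on $E$, so $\overline E$ is compact. The remainder in Equation \ref{eq:diff} equals $u^\kappa R(u,y)$, where $R(u,y)=y-2\langle\psi\xi_*,D(u)\rangle$. The function $R$ is Lipschitz and vanishes on $E_0$. If $E_0$ is empty, then $u^\kappa$ is bounded away from zero on $E$ and (d) is immediate. Otherwise, the \L ojasiewicz inequality gives $|R|\le C\,\mathrm{dist}((u,y),E_0)\le C'(u^\kappa)^\delta$ on $\overline E$. This proves (d).
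\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $\cV$ be the closed linear span of the first components of all tangent pairs. It may be infinite-dimensional. It is orthogonal to $\xi_*$ because $\langle d_\ttheta,\xi_*\rangle=-H_\ttheta^2/2$. By Lemma \ref{lem:geo}(b), a centered, square-integrable $\psi$ is an influence function if and only if
\begin{equation}
\begin{gathered}
|\varphi(\ttheta)-\varphi^*|\le CH_\ttheta\ \text{ for small }H_\ttheta,\quad\text{and}\\
a=2\langle\psi\xi_*,v\rangle\ \text{ for every tangent pair }(v,a).
\end{gathered}
\label{eq:crit}
\end{equation}
If one exists, projection onto $\cV$ shows that exactly one satisfies $\psi\xi_*\in\cV$. We call it $\psi^*$.

\emph{Statement (i) implies (ii) and the variance bound.} Let $\check\varphi_n$ be regular, and let $\chi$ be the characteristic function of its limit. Suppose that the first condition in Equation \ref{eq:crit} fails. Then there are $\ttheta_j$ with $H_{\ttheta_j}\le1/j$ and $|\varphi(\ttheta_j)-\varphi^*|>jH_{\ttheta_j}$. Take $n_j=\lceil1/(jH_{\ttheta_j}^2)\rceil$, or a sufficiently large integer if $H_{\ttheta_j}=0$. We get $n_j\to\infty$, $\sqrt{n_j}H_{\ttheta_j}\to0$, and $\sqrt{n_j}|\varphi(\ttheta_j)-\varphi^*|\to\infty$. The samples under $\ttheta_j$ and $\ttheta^*$ merge in total variation, so the two scaled errors cannot both be tight. This contradicts regularity.

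Next, fix tangent pairs $(v_1,a_1),\dots,(v_r,a_r)$. Under $\ttheta^*$ and along a subsequence, $\sqrt n(\check\varphi_n-\varphi^*)$ and the sums $n^{-1/2}\sum_i(2v_j/\xi_*)(\YY_i)$ converge jointly to $(X,W_1,\dots,W_r)$. The $W_j$ are centered normal variables with covariances $4\langle v_j,v_k\rangle$. For $t>0$, use the points $\ttheta(t/\sqrt n)$ that Lemma \ref{lem:geo}(c) supplies for the $j$th pair. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Theorem 6.6) show that the limit under these points is obtained by weighting with $\exp(tW_j-2t^2)$. Regularity therefore gives
\[
\ex\,e^{\mathrm i\omega X+tW_j-2t^2}=e^{\mathrm i\omega ta_j}\chi(\omega),\qquad t\ge0.
\]
Taking the right derivative at $t=0$ yields $\ex(e^{\mathrm i\omega X}W_j)=\mathrm i\omega a_j\chi(\omega)$. By the Cauchy--Schwarz inequality, for all real $c_1,\dots,c_r$,
\begin{equation}
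|\omega\chi(\omega)|\,\Big|\sum_jc_ja_j\Big|\le2\sqrt{1-|\chi(\omega)|^2}\,\Big\|\sum_jc_jv_j\Big\|.
\label{eq:cf}
\end{equation}
For small $\omega\ne0$ we have $\chi(\omega)\ne0$. Thus $v\mapsto a$ extends to a bounded linear functional on $\cV$, and the Riesz representation theorem supplies $\psi^*$ satisfying Equation \ref{eq:crit}. Equation \ref{eq:cf} also gives $\omega^2|\chi(\omega)|^2\sigma^2\le1-|\chi(\omega)|^2\le\omega^2\var X$. Dividing by $\omega^2$ and letting $\omega\to0$ shows that $\sigma^2\le\var X$.

\emph{Statement (ii) implies (iii) and Equation \ref{eq:main}.} Let $\Gamma=\{|\psi^*|>\rho^{-1/2}\}$, so that $\pr_*(\Gamma)\le\sigma^2\rho$. Define
\[
s_\rho=\varphi^*+\psi^*1_{\Gamma^c}-\ex_*(\psi^*1_{\Gamma^c}).
\]
With $e=p_\ttheta^{1/4}-p_*^{1/4}$, we have $d_\ttheta=2ep_*^{1/4}+e^2$. For $H_\ttheta\le\rho$, H\"older's inequality and Lemma \ref{lem:geo}(a) give
\[
\|1_\Gamma d_\ttheta\|\le2\|e\|_{L^4}\pr_*(\Gamma)^{1/4}+\|e\|_{L^4}^2=O(\rho^{5/4}).
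\]
Equation \ref{eq:identity} then yields $\ex_\ttheta s_\rho=\varphi^*+2\langle\psi^*\xi_*,d_\ttheta\rangle+O(\rho^{5/4})$. Together with Lemma \ref{lem:geo}(d), this establishes Equation \ref{eq:U} with $V=\sigma^2$. Step 3 of the proof of Proposition \ref{prop:general} therefore applies.

It remains to identify the limit of the learned score. Work on $A_n$ and put $\hat\psi=\hat s-\ex_*\hat s$, so that $\ex_*\hat\psi^2\le\sigma^2+o(1)$. Fix a tangent pair $(v,a)$ and let $\ttheta_n=\ttheta(n^{-1/2})$. Apply Equation \ref{eq:key} at $\ttheta_n$ and $\ttheta^*$, and then Equation \ref{eq:identity}:
\[
a+o(1)=\sqrt n\,\ex_{\ttheta_n}\hat\psi=2\langle\hat\psi\xi_*,\sqrt n\,d_{\ttheta_n}\rangle+O(L_n/\sqrt n)=2\langle\hat\psi\xi_*,v\rangle+o(1).
\]
Thus $\langle(\hat\psi-\psi^*)\xi_*,v\rangle\to0$. Because the norms are bounded, this extends to all $v\in\cV$. Taking $v=\psi^*\xi_*$ gives $\ex_*(\hat\psi\psi^*)\to\sigma^2$, and hence
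\[
\ex_*(\hat\psi-\psi^*)^2\le\sigma^2-2\sigma^2+\sigma^2+o(1)=o(1),
\]
uniformly on $A_n$. In particular, $\hat\sigma\pto\sigma$ under every local sequence. Step 3 now gives (iii) and the limit of $\sqrt n\hat c$. The expansion in Equation \ref{eq:main} follows from Equation \ref{eq:key}, Chebyshev's inequality conditional on $\YY_{1:m}$, and $m/n\to0$.

Finally, (iii) implies (i) by definition.
\end{proof}

\begin{rem}\label{rmk:vector}
For a vector of focal parameters, apply the procedure to each coordinate. The expansions in Proposition \ref{prop:given} and Equation \ref{eq:main} give joint normality. Since $\psi^*$ depends linearly on $\varphi$, the variance bound holds for every linear combination, and so for covariance matrices. At an identified interior point with nonsingular information, $\sigma^2$ is the Cram\'er--Rao bound. Wherever bias-corrected FSR or ML is regular, its asymptotic variance is at least that of $\hat\varphi$.
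\end{rem}

\begin{rem}
Compactness alone cannot replace the semialgebraic condition in Proposition \ref{prop:main}, whichever estimator is used. Let $\YY_1\sim\sN((\nu,\varphi)^\top,\mathbf I)$. Let $\cQ$ be the compact comb formed by $[0,1]\times\{0\}$ and the teeth $\{j2^{-l}\}\times[0,4^{-l}]$, where $l\ge1$ and $0<j<2^l$. The sample mean of the second coordinate is regular everywhere. If $\nu^*$ is a nondyadic rational with denominator $k$, then $\varphi\le k^2(\nu-\nu^*)^2$ on $\cQ$. The constant $0$ is therefore regular at $(\nu^*,0)$, with variance zero.

Suppose that one estimator $\check\varphi_n$ were regular and of smallest variance everywhere. Then $\lim_n|\ex_{(\nu,0)}\exp(\mathrm i\sqrt n\check\varphi_n)|^2$ would exist for all $\nu$ and equal $1$ at nondyadic rationals. At dyadic points of $(0,1)$ it would be at most $1/2$, by Equation \ref{eq:cf} applied along the tooth, where $a=2$. The limit would thus be nowhere continuous. By Baire's theorem, this is impossible for a pointwise limit of continuous functions.
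\end{rem}

\section{Algorithms}

The estimator of Proposition \ref{prop:given} requires only the initial statistic, its limit function $\bb$, and a weight matrix. It adds one $k$-dimensional convex problem to a minimum distance fit. Algorithm \ref{alg:score} summarizes the estimator of Propositions \ref{prop:general} and \ref{prop:main}. Its tuning constants do not depend on $\ttheta^*$ or on the exponent $\delta$, and the charts of Lemma \ref{lem:geo} are never computed.

\begin{algorithm}[ht]
\caption{Bias Correction With a Learned Score}\label{alg:score}
\begin{algorithmic}[1]
\Require Data $\YY_{1:n}$, grid $\cQ_n$, level $\alpha$
\State Compute $m$, $\rho_n$, and $L_n$ from Equation \ref{eq:tuning}
\State Obtain $\tilde\ttheta$ and $\cS$ from the first $m$ observations
\State Obtain $\hat s$ by minimizing the convex criterion in Equation \ref{eq:J}
\State Average $\hat s$ over the remaining observations to obtain $\hat\varphi$
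\State Compute $\hat c$ from the distribution of this average under each $\ttheta\in\cS$
\State Return $\hat\varphi$, the standard error $\hat\sigma/\sqrt n$, and the interval $\hat\varphi\pm(\hat c+n^{-2})$
\end{algorithmic}
\end{algorithm}

\begin{rem}
The asymptotic conclusions use the first stage only through $\pr_*(A_n)\to1$. Any preliminary fit with Hellinger error $o_p(\rho_n)$, rounded to the grid, can replace ML. Under Assumption \ref{as:an}, this includes the estimator of Liu et al.\ computed from $\YY_{1:m}$ whenever their theorem applies, because $\sqrt m\rho_n\to\infty$.
\end{rem}

\begin{rem}
With finitely many response patterns, Line 3 is a finite quadratic program. With continuous MVs, partition the sample space by finely rounding the ratios $p_\ttheta/\bar p$, $\ttheta\in\cS$, where $\bar p$ is the average density over $\cS$. Replacing a score by its cell averages under $\bar p$ increases $J$ by an arbitrarily small amount, by Jensen's inequality. A finite quadratic program therefore suffices here too.
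\end{rem}

\section{Examples}

In both examples, $\cQ$ is any compact semialgebraic set on which the stated restrictions hold.

\subsection{Example 1: Latent Moderation With Continuous Manifest Variables}

\subsubsection{Verification of the Assumptions}
Consider finitely many latent classes with positive weights. Within a class, let $\YY_1$ given a standard normal vector $\UU$ be normal, with positive definite covariance and with mean $\mathbf m_\ttheta(\UU)$, a polynomial of degree at most two. Let the weights, covariances, and polynomial coefficients be analytic in $\ttheta$. With one class and nondegenerate LVs, this covers Studies 1 and 2 of Liu et al.\ (2026).

Let $f_\ttheta$ be the joint density of the MVs, $\UU$, and the class. Each ratio $\partial_\ttheta^\gamma f_\ttheta/f_\ttheta$ is a polynomial in the MVs and $\UU$, so its moments of all orders are locally bounded in $\ttheta$. The same holds for its conditional expectation $\partial_\ttheta^\gamma p_\ttheta/p_\ttheta$. Every derivative of $p_\ttheta^{1/4}$ equals $p_\ttheta^{1/4}$ times a polynomial in these ratios and is therefore locally bounded in $L^4(\mu)$. Taylor's formula gives the required smoothness.

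For fixed $\mathbf t$ and complex $\ttheta$ near a real value, $|\exp(\mathrm i\mathbf t^\top\mathbf m_\ttheta(\UU))|\le C\exp(\|\UU\|^2/4)$. The bound is integrable, so the characteristic function is analytic in $\ttheta$. Assumption \ref{as:an} holds.

\subsubsection{Results}
Let $\eta_3=\beta_0+\beta_1\eta_1+\beta_2\eta_2+\beta_3\eta_1\eta_2+\zeta$, where $(\eta_1,\eta_2)$ follows a nondegenerate finite normal mixture and $\zeta$ is an independent normal error. Each LV has five linear indicators with independent normal errors. Denote one individual's indicators by $Y_1,\dots,Y_{15}$. The loadings of $Y_1$, $Y_6$, and $Y_{11}$ equal one, and we assume only that $\lambda_2\lambda_7\ne0$.

Following Bollen's (1995) instrumental variable argument, put $\mathbf X=(1,Y_1,Y_6,Y_1Y_6)^\top$ and $\mathbf Z=(1,Y_2,Y_7,Y_2Y_7)^\top$. Then $\ex(\mathbf ZY_{11})=\ex(\mathbf Z\mathbf X^\top)\boldsymbol\beta$. The matrix $\ex(\mathbf Z\mathbf X^\top)$ equals $\mathrm{diag}(1,\lambda_2,\lambda_7,\lambda_2\lambda_7)$ times the Gram matrix of $(1,\eta_1,\eta_2,\eta_1\eta_2)$, so it is invertible. Thus $\boldsymbol\beta$ is a smooth function of finitely many moments. Each moment is differentiable by Equation \ref{eq:identity}, because for a polynomial $s$,
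\[
\Big|\int s\,d_\ttheta^2\,d\mu\Big|\le\|s^2d_\ttheta\|^{1/2}H_\ttheta^{3/2}=O(H_\ttheta^{3/2}).
\]
Algorithm \ref{alg:score} therefore estimates $\boldsymbol\beta$ regularly and efficiently at \emph{every} point of $\cQ$. This includes a single normal class with $\lambda_3=\lambda_4=\lambda_5=0$, where the first one-factor model is unidentified. It also includes mixtures with coinciding components, where even the full model does not identify the nuisance parameters.

\subsection{Example 2: Latent Regression With Dichotomous Manifest Variables}

\subsubsection{Verification of the Assumptions}
Let the LVs be jointly normal with positive definite covariance, and let each item measure one LV. It suffices to show that the positive response-pattern probabilities are analytic. With the probit link, they are orthant probabilities of a nonsingular normal vector, and so are analytic for all slopes.

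With the logit link, assume nonzero slopes. For complex parameters near a real value, each linear predictor has a small imaginary part on a bounded range of the LV, and a real part of modulus at least one outside that range. The logistic factors are thus uniformly bounded, and dominated integration gives analyticity. This covers Study 3 of Liu et al.\ (2026).

\subsubsection{Results}
Proposition \ref{prop:main} also shows when no correction can succeed. Let two standardized LVs with regression slope $\varphi$ each have two probit items with positive standardized loadings. Let $\ttheta^*$ be an interior point with $\varphi^*=0$. Replacing $(\lambda_1^*,\lambda_2^*)$ by $(c\lambda_1^*,\lambda_2^*/c)$ leaves the true distribution unchanged. The tetrachoric correlations between the two blocks are $\varphi\lambda_j\lambda_k$, so at these loadings
\[
d_\ttheta=\varphi\,(cv_1+c^{-1}v_2)+O(\varphi^2)
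\]
for fixed $v_1$ and $v_2$. Equation \ref{eq:diff} would require constants $C_1,C_2$ with $1=C_1c+C_2/c$ for all $c$ near one, which is impossible. No estimator of the standardized slope is regular at $\ttheta^*$. The interval of Algorithm \ref{alg:score} nevertheless keeps its coverage.

\section{Discussion}

The normal limit for bias-corrected two-stage estimation does not depend on estimating the nuisance parameters consistently or on inverting a Jacobian. In analytic models, regular estimation is possible exactly when the focal parameter is a differentiable function of the distribution at the true value. One estimator attains the smallest possible variance at all such values simultaneously.

This has two implications for LV modeling. First, a measurement model or an LV distribution may contain more parameters than the data identify without ruling out standard inference on the structural coefficients. Second, a score need not be unbiased over the entire model. It need only be nearly unbiased over the distributions that remain plausible after a preliminary fit, and convex optimization finds such a score.

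Several limitations remain. The grid in Algorithm \ref{alg:score} grows exponentially with the number of parameters, and the algorithm uses the model densities. It therefore lacks the computational convenience of FSR, and we have not studied its finite-sample performance numerically. Efficiency is relative to regular estimators, and all results assume a correctly specified model. Finally, we have not proved the equivalence in Proposition \ref{prop:main} outside Assumption \ref{as:an}, for example for logistic items with zero slopes. Proposition \ref{prop:general} still applies to such models.

\section{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Andrews, D. W. K., \& Cheng, X. (2014). GMM estimation and uniform subvector inference with possible identification failure. \emph{Econometric Theory, 30}, 287--333.

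Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Annals of Mathematical Statistics, 20}, 477--501.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., \& Uehara, M. (2022). \emph{Inference on strongly identified functionals of weakly identified functions}. arXiv:2208.08291.

Berger, R. L., \& Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association, 89}, 1012--1016.

Bierstone, E., \& Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES, 67}, 5--42.

Bollen, K. A. (1995). Structural equation models that are nonlinear in latent variables: A least-squares estimator. \emph{Sociological Methodology, 25}, 223--251.

Cox, G. (2017). \emph{Weak identification in a class of generically identified models with an application to factor models}. Working paper.

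Donoho, D. L., \& Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Annals of Statistics, 19}, 668--701.

Dovonon, P., \& Hall, A. R. (2018). The asymptotic properties of GMM and indirect inference under second-order identification. \emph{Journal of Econometrics, 205}, 76--111.

Ekvall, K. O., H\"ossjer, O., Bottai, M., \& Albin, J. M. P. (2026). \emph{Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters}. arXiv:2605.08471.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Inventiones Mathematicae, 4}, 118--138.

Gourieroux, C., Monfort, A., \& Renault, E. (1993). Indirect inference. \emph{Journal of Applied Econometrics, 8}, S85--S118.

H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \emph{Annals of Mathematical Statistics, 39}, 325--346.

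Han, S., \& McCloskey, A. (2019). Estimation and inference with a (nearly) singular Jacobian. \emph{Quantitative Economics, 10}, 1019--1068.

Hirano, K., \& Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica, 80}, 1769--1790.

Hirshberg, D. A., \& Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics, 49}, 3206--3227.

Jiang, H., Wang, Y., \& Yang, Y. (2026). \emph{Likelihood-free inference via structured score matching}. arXiv:2603.29054.

Kaji, T., Manresa, E., \& Pouliot, G. (2023). An adversarial approach to structural estimation. \emph{Econometrica, 91}, 2041--2063.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Annals of Statistics, 15}, 1548--1562.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics, 1}, 38--53.

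Liu, Y., Luo, X., Dong, J., Sung, Y., Hu, Y., Liu, H., \& Bauer, D. J. (2026). \emph{Two-stage estimation of latent variable regression models: A general, root-$N$ consistent solution}. arXiv:2601.17618. Revised as \emph{Indirect inference with factor score regression}.

Nickl, R., \& P\"otscher, B. M. (2010). Efficient simulation-based minimum distance estimation and indirect inference. \emph{Mathematical Methods of Statistics, 19}, 327--364.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. \emph{Journal of the American Statistical Association, 81}, 142--149.

van den Dries, L., \& Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal, 84}, 497--540.

van der Vaart, A. W. (1991). On differentiable functionals. \emph{Annals of Statistics, 19}, 178--204.

van der Vaart, A. W. (1998). \emph{Asymptotic statistics}. Cambridge University Press.

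Watanabe, S. (2009). \emph{Algebraic geometry and statistical learning theory}. Cambridge University Press.

Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P., \& Guerrier, S. (2022). \emph{Just identified indirect inference estimator: Accurate inference through bias correction}. arXiv:2204.07907.
\par
\endgroup

\end{document}
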